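\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\lam}{\bm\lambda}
\newcommand{\Ot}{\tilde O}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\Large\bf Analysis of the Convergence Speed of the Arimoto-Blahut\\[2mm]
Algorithm for Large Random Channel Matrices}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper, we determine how fast the Arimoto-Blahut algorithm converges on a typical large channel. The $m\times n$ channel matrix is obtained by normalizing the rows of a matrix of i.i.d.\ entries, which have all moments and satisfy a smoothness condition. The uniform measure on stochastic matrices is included. We assume $m=n^{\gamma+o(1)}$ with $\gamma>1/2$, start from the uniform input distribution, and let $n\to\infty$. For an explicit $s$ of order $\sqrt{n\log n}$, the following hold in probability. The error in the capacity after $N$ iterations decreases linearly until a cutoff at $N=s$. For $s\ll N\ll s^2$, it is asymptotic to $\pi^2s^2/(3N^3)$. For $N$ of order $s^2$, the rescaled error has a limit law given by a Poisson process. The distance from $1$ to the maximum eigenvalue of the Jacobian matrix is of order $s^{-2}$ and has an exponential limit law. We also obtain the capacity up to $o(1/s)$, and show that the number of symbols used by the optimal input is of order $\sqrt{n\log n}$.
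\end{abstract}

\section{Introduction}
The Arimoto-Blahut algorithm \cite{ari}, \cite{bla} produces input distributions $\lam^N$ whose mutual information $I(\lam^N,\Phi)$ increases to the capacity $C$ of a channel matrix $\Phi$. Nakagawa, Takei, Hara and Watabe \cite{nak} traced its slow convergence to the {\it type-II} indices. These are the inputs which have probability $0$ at the optimum $\lam^\ast$ and yet satisfy the Kuhn-Tucker condition with equality. Without them the convergence is exponential, and it is governed by the maximum eigenvalue $\theta_{\max}$ of a Jacobian matrix. With them, a second order recurrence formula indicates that $\lam^N-\lam^\ast$ is of order $1/N$.

A type-II index requires an exact equality. One might therefore expect slow convergence to be rare, and $\theta_{\max}$ to describe the algorithm on a typical channel. We will show that this is not so for large alphabets. A typical large channel has no type-II index, but it has many indices which are nearly of type II. Together they produce a third kind of convergence, of order $1/N^3$, with an explicit constant.

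For example, draw $\Phi$ uniformly from all $n\times n$ stochastic matrices, let $\lam^0$ be uniform, and let $n\to\infty$. Our results then read as follows, with $s^2\sim 3n\log n/(\pi^2-9)$ and with limits in probability or in law.
\begin{itemize}
\item[(i)] The optimal input uses $(1+o(1))s$ of the $n$ symbols (Theorem \ref{th:cap}).
\item[(ii)] For $N=ts$ with fixed $0<t<1$, the error $C-I(\lam^N,\Phi)$ is asymptotic to $(1-t)(\log n)/s$. For fixed $t>1$ it is of order $1/s$ (Theorem \ref{th:cut}).
\item[(iii)] For $\sqrt{n\log n}\ll N\ll n\log n$ we have (Theorem \ref{th:main})
\[
C-I(\lam^N,\Phi)\sim\frac{\pi^2}{\pi^2-9}\cdot\frac{n\log n}{N^3}.
\]
\item[(iv)] The exponential convergence sets in only when $N$ is of order $n\log n$. There the rescaled error converges to a sum over a Poisson process (Theorem \ref{th:main}). The variable $2s^2(1-\theta_{\max})$ converges to a standard exponential variable (Theorem \ref{th:eig}).
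\end{itemize}
Thus an accuracy $\epsilon$ with $s^{-4}\ll\epsilon\ll s^{-1}$ takes asymptotically $(\pi^2s^2/3\epsilon)^{1/3}$ iterations, whereas Arimoto's general bound is $(\log n)/\epsilon$.

The main tool is Theorem \ref{th:red}. It shows that every component of the true iterate agrees with the solution of an explicitly solvable recurrence formula, up to a factor $1+o(1)$ and for all $N$ simultaneously.

\section{Related works}
For a fixed channel, the bound $O(1/N)$ on the error and the exponential convergence to an interior optimum are treated in \cite{ari}, \cite{mat}, \cite{yu}; see also \cite{fas}. The closest work is \cite{nak}, from which we take the types of indices and the Jacobian matrix. Its truncated recurrence formula is studied further in \cite{nak2}. Agmon, Benger, Ordentlich and Tishby \cite{agm} showed that the rate-distortion algorithm slows down near a change of the optimal support. In these works the alphabets are fixed or the channel is the worst one.

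Our random model is that of Sutter, Sutter and Lygeros \cite{sut}. For $m$ proportional to $n$, they found the limit of $C$ and gave deviation bounds. Theorem \ref{th:cap} gives the next terms, under stronger assumptions on the entries. We know of no earlier asymptotic analysis of the algorithm in this model.

That a continuum of slow modes yields a power law is familiar from the average-case analysis of least squares \cite{paq}. The role of species near extinction in slow dynamics is also known in the physics of random Lotka-Volterra systems \cite{pir}. Several of our techniques are borrowed. These are the restricted isometry argument \cite{bar}, the Edgeworth expansion \cite{bha}, the deletion of variables as in the cavity method \cite{mez}, and the solution of the Beverton-Holt recurrence \cite{bev}. The computation behind the cutoff is that of the random energy model \cite{der}.

\section{Random channel matrix and channel capacity}
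Let $V_{ij}$, $1\le i\le m$, $1\le j\le n$, be independent copies of a random variable $V\ge0$ with $\E V=1$. The channel matrix $\Phi$ has the rows $P^i$ given by $P^i_j=V_{ij}/\sum_{j'}V_{ij'}$. We make two assumptions throughout the paper.
\begin{itemize}
\item[(A1)] All moments of $V$ are finite, and the characteristic function $\chi$ of $(V,V\log V)$ belongs to $L^p(\mathbb R^2)$ for some $p<\infty$.
\item[(A2)] $n\to\infty$ and $\log m/\log n\to\gamma\in(1/2,\infty)$.
\end{itemize}
Define
\[
c=\E[V\log V],\qquad\sigma^2={\rm Var}\,V,\qquad\tau^2={\rm Var}\big(V\log V-(c+1)V\big).
\]
By (A1), a convolution power of the law of $(V,V\log V)$ has a density. Hence $V>0$ almost surely, and $\sigma,\tau>0$. With $\varphi$ the standard normal density, define $z>0$, $s$ and $y$ by
\begin{align}
\tau m\varphi(z)=\sigma^2\sqrt n\,z^2,\qquad s=\frac{z\sqrt n}{\tau},\qquad y=c+\frac{z^2}{s}.\label{scale}
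\end{align}
Then $z^2\sim2\log(m/\sqrt n)$ and $s^2\sim(2\gamma-1)n\log n/\tau^2$.

Let $\Delta$ be the set of input distributions, written as row vectors. For $x\in\Delta$ and any positive output distribution $Q$, the mutual information satisfies
\begin{align}
I(x,\Phi)=\sum_ix_iD(P^i\|Q)-D(x\Phi\|Q),\label{gold}
\end{align}
where $D$ is the Kullback-Leibler divergence. Let $\lam^\ast$ attain $C=\max_xI(x,\Phi)$. Put $Q^\ast=\lam^\ast\Phi$ and $D_i(x)=D(P^i\|x\Phi)$.

We use the following conventions. An event holds {\it w.h.p.}\ if its probability tends to $1$. It holds {\it w.o.p.}\ (with overwhelming probability) if it fails with probability $O(n^{-K})$ for every $K$. The symbols $O$, $o$ and $\lesssim$ denote deterministic bounds, uniform in the indices, the vectors and the iteration number. They may depend on the model and on parameters declared to be fixed. The symbol $\Ot$ allows a further deterministic factor $n^{o(1)}$. The symbols $O_P$ and $o_P$ denote bounds in probability, and $a\ll b$ means $a/b\to0$. The norm $\|\cdot\|$ is Euclidean.

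\section{Arimoto-Blahut algorithm}
\subsection{Definition of the algorithm}
We always take $\lambda^0_i=1/m$. The algorithm is
\[
\lambda_i^{N+1}=\lambda_i^Ne^{D_i(\lam^N)}/Z_N,\qquad Z_N=\sum_k\lambda^N_ke^{D_k(\lam^N)}.
\]
Put $G(x)=C-I(x,\Phi)$, $G_N=G(\lam^N)$, $\bm\mu^N=\lam^N-\lam^\ast$ and $H_N=D(\lam^\ast\|\lam^N)$. For every channel we have \cite{ari}
\begin{align}
I(\lam^N,\Phi)+D(\lam^N\|\lam^{N+1})=\log Z_N\le I(\lam^{N+1},\Phi)\label{mono}
\end{align}
and $H_N-H_{N+1}=C-\log Z_N+D(Q^\ast\|\lam^N\Phi)$. Hence $G_N$ and $H_N$ are nonincreasing, and
\begin{align}
\sum_{l>N}G_l\le H_N\le\log m.\label{arim}
\end{align}

\subsection{Type and margin of an index}
Put $\delta_i=C-D_i(\lam^\ast)$. The Kuhn-Tucker condition says that $\delta_i\ge0$ and $\delta_i\lambda_i^\ast=0$. By (\ref{gold}),
\begin{align}
G(x)=\sum_i\delta_ix_i+D(x\Phi\|Q^\ast).\label{gap}
\end{align}
Following \cite{nak}, an index $i$ is of type I if $\lambda_i^\ast>0$, of type III if $\delta_i>0$, and of type II otherwise. We measure the distance from type II by the {\it margin}
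\[
h_i=\ell(\lambda_i^\ast)-\delta_i,\qquad\mbox{where }\ell(t)=\log(1+\sigma^2t).
\]
The types I, II and III correspond to $h_i>0$, $h_i=0$ and $h_i<0$. We write $M(\mathcal J)=\#\{i:h_i\in\mathcal J\}$ and $M(\eta)=M([-\eta,\eta])$.

\section{Expansion of $D_i(x)$ about the uniform output}
Let $U$ be the uniform output distribution. Let $A$ be the matrix with the rows $a_i=nP^i-\bm1$, so that $nx\Phi=\bm1+xA$. For $f,g\in\mathbb R^n$ put $\langle f,g\rangle=n^{-1}\sum_jf_jg_j$ and $|f|_n^2=\langle f,f\rangle$. Note that $\langle a_i,\bm1\rangle=0$. Define
\[
d_i=D(P^i\|U),\qquad u(x)=D(U\|x\Phi),\qquad r_i(x)=\ell(x_i)-\langle a_i,\log(\bm1+xA)\rangle,
\]
where the logarithm acts componentwise. Then
\begin{align}
D_i(x)=d_i+u(x)-\ell(x_i)+r_i(x).\label{dec}
\end{align}
The term $u(x)$ is common to all indices, and $r(x)=(r_i(x))_i$ contains their remaining interaction. For $w\in\mathbb R^m$ put $\|w\|_\ast=\|w\|+n^{-1/4}\|w\|_1$.

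\begin{lemma}\label{lem:rip}
W.o.p., we have $\|a_i\|_\infty=\Ot(1)$, $d_i=c+\Ot(n^{-1/2})$, $\langle a_i,a_k\rangle=\sigma^21_{\{i=k\}}+\Ot(n^{-1/2})$, and
\begin{align}
|wA|_n^2=\sigma^2\|w\|^2+\Ot(n^{-1/4})\|w\|_\ast^2\quad\mbox{for all }w\in\mathbb R^m.\label{rip}
\end{align}
\end{lemma}
\pf See Appendix \ref{ap:rip}.\qed

From now on we work on this event. All entries of $nx\Phi$ are then $\Ot(1)$, so Taylor's formula gives
\begin{align}
|(x-x')A|_n^2=\Ot\big(D(x\Phi\|x'\Phi)\big),\qquad|xA|_n^2=\Ot\big(D(x\Phi\|U)\big)\qquad(x,x'\in\Delta).\label{low}
\end{align}
We call a family of distributions $x\in\Delta$ {\it flat} if $\|x\|_\infty=\Ot(n^{-1/2})$ and $\|xA\|_\infty=O(n^{-1/50})$. For flat $x$ and $x'$, we have $|xA|_n=\Ot(n^{-1/4})$ and $D(x\Phi\|x'\Phi)=(1+o(1))|(x-x')A|_n^2/2$.

\begin{lemma}\label{lem:r}
{\rm(a)} For flat $x$ and $x'$,
\[
\|r(x)-r(x')\|_\infty+|u(x)-u(x')|=\Ot(n^{-1/4})\|x-x'\|_\ast.
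\]
{\rm(b)} Let $x\in\Delta$ be a function of $(d_1,\ldots,d_m)$ with $\|x\|_\infty=\Ot(n^{-1/2})$ w.o.p. Then, w.o.p., $\|xA\|_\infty=\Ot(n^{-1/4})$ and $\|r(x)\|_\infty=\Ot(n^{-3/4})$.
\end{lemma}
\pf See Appendix \ref{ap:rip}.\qed

\begin{lemma}\label{lem:llt}
Let $b\in\mathbb R^n$ be deterministic with $\|b\|_\infty=O(n^{-1/50})$, and put $g=\sqrt n\,(d_1-\langle a_1,b\rangle-c)/\tau$. For every $K$, uniformly in $b$ and in Borel sets $\mathcal J$,
\[
\Prob(g\in\mathcal J)=(1+o(1))\int_{\mathcal J}\varphi+O(n^{-K}).
\]
Equivalently, by $(\ref{scale})$,
\begin{align}
m\,\Prob\big(s(d_1-\langle a_1,b\rangle-y)\in\mathcal J\big)=(1+o(1))\,\sigma^2s\int_{\mathcal J}e^{-v-v^2/(2z^2)}dv+O(n^{-K}).\label{int}
\end{align}
\end{lemma}
\pf See Appendix \ref{ap:llt}.\qed

\section{The capacity-achieving input distribution}
\subsection{Water-filling and the capacity}
\begin{lemma}\label{lem:eq}
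W.o.p., $\lam^\ast$ is unique and flat, its support has size $O(s)$, and
\begin{align}
y^\ast\equiv C-u(\lam^\ast)=y+o(1/s),\qquad h_i=d_i-y^\ast+r_i(\lam^\ast),\qquad\|r(\lam^\ast)\|_\infty=\Ot(n^{-3/4}).\label{hd}
\end{align}
Further, for $x\in\Delta$ and $w=x-\lam^\ast$,
\begin{align}
\|w\|_\ast^2&=\Ot(G(x)),\label{grow}\\
G(x)&=(1+o(1))\Big(\sum_i\delta_ix_i+\frac{\sigma^2}2\|w\|^2\Big)\quad\mbox{if $x$ is flat}.\label{quad}
\end{align}
\end{lemma}
\pf Put $T=\{i:d_i\ge y-2/s\}$. The $d_i$ are independent, and $d_i-y=\Ot(n^{-1/2})$ w.o.p. Hence (\ref{int}) with $b=0$ and Bernstein's inequality give, w.o.p., $|T|=O(s)$ and
\begin{align}
\sum_i(d_i-y-t/s)_+=\sigma^2e^{-t}+o(1)\quad\mbox{for each fixed }t.\label{water}
\end{align}

We first prove an inequality which is used twice. Let $x'\in\Delta$ be supported in $T$. Let $\delta'_i\ge0$ satisfy $\delta'_i\ge1/s$ for $i\notin T$. For $x\in\Delta$ and $w=x-x'$, we have $\|w\|_1^2\le2|T|\|w\|^2+2s\sum\delta'_ix_i$. Thus $\|w\|_\ast^2=\Ot(\|w\|^2+\sum\delta_i'x_i)$, and (\ref{rip}), (\ref{low}) give
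\begin{align}
\sum\delta'_ix_i+\tfrac12|wA|_n^2&=(1+o(1))\Big(\sum\delta'_ix_i+\tfrac{\sigma^2}2\|w\|^2\Big),\label{c1}\\
\|w\|_\ast^2&=\Ot\Big(\sum\delta_i'x_i+D(x\Phi\|x'\Phi)\Big).\label{c2}
\end{align}

Define $\bar y$ by $\sum_i(d_i-\bar y)_+=\sigma^2$. Put $\bar x_i=(d_i-\bar y)_+/\sigma^2$ and $\bar\delta_i=(\bar y-d_i)_+$. By (\ref{water}), $\bar y=y+o(1/s)$. Lemma \ref{lem:r}(b) applies to $\bar x$, so $D_i(\bar x)=\bar y+u(\bar x)-\bar\delta_i+\Ot(n^{-3/4})$. For any maximizer $\lam^\ast$, the inequality $I(\lam^\ast,\Phi)\ge I(\bar x,\Phi)$ and (\ref{gold}) give
\[
\sum\bar\delta_i\lambda_i^\ast+D(Q^\ast\|\bar x\Phi)\le\Ot(n^{-3/4})\|\lam^\ast-\bar x\|_1\le\Ot(n^{-1/2})\|\lam^\ast-\bar x\|_\ast.
\]
By (\ref{c2}), $\|\lam^\ast-\bar x\|_\ast=\Ot(n^{-1/2})$. Hence $\lam^\ast$ is flat, and Lemma \ref{lem:r} bounds $r(\lam^\ast)$.

The formula for $h_i$ follows from (\ref{dec}). Since $\sum(h_i)_+=\sum\ell(\lambda_i^\ast)=\sigma^2+o(1)$, (\ref{water}) gives $y^\ast=y+o(1/s)$. Therefore $\lam^\ast$ is supported in $T$, and $\delta_i\ge1/s$ outside $T$. Now (\ref{c1}) and (\ref{c2}) with $x'=\lam^\ast$, together with (\ref{gap}), give (\ref{quad}) and (\ref{grow}). The latter implies the uniqueness.\qed

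By (\ref{hd}), $sh_i=s(d_i-y)+o(1)$. Let $f$ be piecewise continuous, with $|f(v)|\lesssim1+v^2$ for $v\ge0$, and $|f(v)|\lesssim e^{tv}$ for $v<0$ and some $t>1$. Then
\begin{align}
\frac1{\sigma^2s}\sum_if(sh_i)\to\int_{\mathbb R}f(v)e^{-v}dv\quad\mbox{in probability}.\label{lln}
\end{align}
Indeed, the number of $i$ with $s(d_i-y)$ in a bounded interval is binomial, with the mean (\ref{int}). The tails of the sum are controlled by (\ref{int}) and Markov's inequality.

\begin{theorem}\label{th:cap}
Assume {\rm(A1)} and {\rm(A2)}. The number of type-I indices is $(1+o_P(1))\sigma^2s$, and
\[
C=c+\frac{z^2+1+o_P(1)}{s}.
\]
\end{theorem}
\pf The first assertion is (\ref{lln}) with $f=1_{\{v>0\}}$. Taking $f=v_+^2$, we obtain
\begin{align}
\sigma^2\|\lam^\ast\|^2/2=(1+o_P(1))/s.\label{norm}
\end{align}
Since $\lam^\ast$ is flat and has support of size $O(s)$, (\ref{rip}) gives $u(\lam^\ast)=(1+o(1))\sigma^2\|\lam^\ast\|^2/2$. Finally, $C=y^\ast+u(\lam^\ast)$.\qed

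\subsection{Indices close to type II}
The smallest margins will be of order $s^{-2}$. This is far below the error $n^{-3/4}$ in (\ref{hd}), so we need another argument to count them. Write $[M]_k=M(M-1)\cdots(M-k+1)$.

\begin{lemma}\label{lem:loc}
Fix $k\ge1$ and a finite union $\mathcal J$ of bounded intervals of positive length. Uniformly in $n^{-3}\le\eta\le1/s$,
\[
\E\,[M(\eta\mathcal J)]_k=(1+o(1))\Big(\sigma^2s\int_{s\eta\mathcal J}e^{-v}dv\Big)^k.
\]
\end{lemma}
\pf Let $S$ be a set of $k$ indices. Delete the rows in $S$. Let $C'$ be the capacity of the remaining channel and $\lam'$ its optimal input, extended by zero. Since $m-k\sim m$, Lemma \ref{lem:eq} holds for that channel with the same $s$ and $y$. So $\lam'$ is flat and $C'-u(\lam')=y+o(1/s)$, on an overwhelming event which depends only on the remaining rows. Given those rows, the variables
\[
h_i'\equiv D_i(\lam')-C'=d_i-\langle a_i,\log(\bm1+\lam'A)\rangle-(C'-u(\lam')),\qquad i\in S,
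\]
are independent. By (\ref{int}), each lies in $\eta\mathcal J$ with probability $(1+o(1))m^{-1}\sigma^2s\int_{s\eta\mathcal J}e^{-v}dv$.

We compare $h_i'$ with $h_i$. Put $q=\sum_{i\in S}\lambda_i^\ast$, so that $q=o(1)$ and $q\lesssim\max_S|h_i|$. Deleting $S$ from $\lam^\ast$ and normalizing gives a flat $x$ with $\sum\delta_ix_i=0$ and $\|x-\lam^\ast\|\lesssim q$. By (\ref{quad}), $C-C'=G(\lam')\le G(x)\lesssim q^2$. By (\ref{grow}), $\|\lam'-\lam^\ast\|_\ast=\Ot(q)$. So, by (\ref{dec}) and Lemma \ref{lem:r}(a), we have w.o.p.
\[
h_i'-h_i=u(\lam')-u(\lam^\ast)+r_i(\lam')-r_i(\lam^\ast)+C-C'=o\big(\max_S|h_i|\big),\qquad i\in S.
\]
Up to probability $O(n^{-K})$, the event $\{h_i\in\eta\mathcal J\mbox{ for all }i\in S\}$ thus lies between the same events for $h'$ with $\mathcal J$ shrunk and enlarged by $o(1)$. Summing over the ordered $k$-tuples proves the lemma.\qed

We record four consequences.
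\begin{itemize}
\item[(M1)] $\E M(\eta)\lesssim s^2\eta$ for $n^{-3}\le\eta\le1/s$. In particular $M(n^{-2})=0$ w.h.p., so there is no type-II index. Further, there is $B=O_P(1)$ with
\begin{align}
M(\eta)\le Bs\sqrt{s\eta}\quad\mbox{for all }0<\eta\le1/s.\label{margin}
\end{align}
This holds because the sum of $2^{k/2}M(2^{-k}/s)/s$ over $k\ge0$ with $2^{-k}/s\ge n^{-3}$ has bounded expectation.
\item[(M2)] If $s\ll N\ll s^2$, then $NM(\mathcal J/N)/(\sigma^2s^2)$ tends in probability to the length of $\mathcal J$. This follows from $k=1,2$ and Chebyshev's inequality.
\item[(M3)] The points $\sigma^2s^2h_i$ converge in law to a Poisson process of intensity $1$ on $\mathbb R$. Indeed, by the factorial moments, the count in each $\mathcal J$ converges to the Poisson law with the right mean. Convergence of these means and void probabilities suffices by Kallenberg's criterion \cite{kal}.
\item[(M4)] If $s\ll N=O(s^2)$, then $(N/s^2)\sum_ie^{-N|h_i|/10}=O_P(1)$. The part of this expression with $N|h_i|>R$ tends to $0$ in probability when $n\to\infty$ and then $R\to\infty$. For $|h_i|\le1/s$, apply (M1) on dyadic shells. By (\ref{lln}), the other indices contribute $O_P(se^{-N/(20s)})$ to the sum.
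\end{itemize}

\section{On the exponential convergence}
Let $\theta_1,\ldots,\theta_m$ be the eigenvalues of the Jacobian matrix of the map $\lam^N\mapsto\lam^{N+1}$ at $\lam^\ast$. They are computed in \cite[Section 5]{nak}, by a differentiation which does not use the rank assumption made there. Each index with $\lambda_i^\ast=0$ gives the eigenvalue $e^{-\delta_i}$. The other eigenvalues are $1-\beta$, where $\beta$ runs over the eigenvalues of the matrix
\[
\Big(\sqrt{\lambda_i^\ast\lambda_k^\ast}\sum_jP^i_jP^k_j/Q^\ast_j\Big)_{i,k\ {\rm of\ type\ I}}.
\]

\begin{theorem}\label{th:eig}
Assume {\rm(A1)} and {\rm(A2)}. The points $\sigma^2s^2(1-\theta_i)$ converge in law to a Poisson process of intensity $2$ on $[0,\infty)$. In particular,
\[
\Prob\big(\sigma^2s^2(1-\theta_{\max})>t\big)\to e^{-2t},\qquad t\ge0.
\]
\end{theorem}
\pf The $\beta$ are the critical values of the ratio of $\sum_j(w\Phi)_j^2/Q_j^\ast$ to $\sum_iw_i^2/\lambda_i^\ast$, for $w$ supported on the type-I indices. The vector $\lam^\ast$ gives $\beta=1$. The other critical values are those on the hyperplane $\sum w_i=0$. There the numerator is $(1+o(1))|wA|_n^2=(1+o(1))\sigma^2\|w\|^2$, by Lemma \ref{lem:eq} and (\ref{rip}).

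Fix $k$. Let $\beta_{(k)}$ and $\lambda^\ast_{(k)}$ be the $k$th smallest $\beta$ and the $k$th smallest positive $\lambda_i^\ast$. The min-max principle gives $\beta_{(k)}\ge(1-o(1))\sigma^2\lambda^\ast_{(k)}$. For the converse, take $w=v-(\sum v_i)\lam^\ast$, with $v$ supported on the indices of $\lambda^\ast_{(1)},\ldots,\lambda^\ast_{(k)}$. Then $\|w\|=(1+o(1))\|v\|$ and
\[
\sum w_i^2/\lambda_i^\ast=\sum v_i^2/\lambda_i^\ast-\Big(\sum v_i\Big)^2\ge\big(1/\lambda_{(k)}^\ast-k\big)\|v\|^2.
\]
Hence $\beta_{(k)}=(1+o(1))\ell(\lambda^\ast_{(k)})$. Also $1-e^{-\delta_i}=(1+o(1))\delta_i$. So the $k$th smallest $1-\theta_i$ is $1+o(1)$ times the $k$th smallest $|h_i|$, and (M3) applies.\qed

\section{Reduction to a solvable recurrence formula}
By (\ref{dec}) and (\ref{hd}), the algorithm can be written exactly as
\begin{align}
\lambda_i^{N+1}=\frac{\lambda_i^N}{1+\sigma^2\lambda_i^N}\exp\big(h_i-\rho_N+\varepsilon_i^N\big),\label{rec}
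\end{align}
where $\varepsilon^N=r(\lam^N)-r(\lam^\ast)$ and $\rho_N=\log Z_N-C-u(\lam^N)+u(\lam^\ast)$. Without the exponential factor, (\ref{rec}) agrees to second order with $\lambda\mapsto\lambda-\sigma^2\lambda^2$, which is the one-variable recurrence formula of \cite{nak}. Define
\[
W_N=\exp\Big(-\sum_{l<N}\rho_l\Big),\qquad Y_N(h)=m+\sigma^2\sum_{l<N}W_le^{hl},\qquad X_N(h)=\frac{W_Ne^{hN}}{Y_N(h)}.
\]
Both $Y_N(h)$ and $X_N(h)$ are nondecreasing in $h$.

\begin{theorem}\label{th:red}
Assume {\rm(A1)} and {\rm(A2)}, and let $\lam^0$ be uniform. W.h.p., the family $\{\lam^N\}_{N\ge0}$ is flat, $\sum_{N\ge0}\|\varepsilon^N\|_\infty=o(1)$, and
\begin{align}
\lambda_i^N=(1+o(1))X_N(h_i)\quad\mbox{uniformly in $i$ and $N\ge0$}.\label{sol}
\end{align}
\end{theorem}

Put $N_1=\lceil n^{0.55}\rceil$. The proof consists of three steps.
\begin{description}
\item[Step 1:] For $N\le N_1$, compare $\lam^N$ with a sequence which depends only on $d_1,\ldots,d_m$.
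\item[Step 2:] Show that (\ref{margin}) forces $G_N$ to decay faster than $N^{-2}$.
\item[Step 3:] Sum the errors over $N\ge N_1$ and solve (\ref{rec}).
\end{description}

\subsection{Step 1}
We begin with the following fact.
\begin{align}
\mbox{If $\|\lam^lA\|_\infty\le1/2$ for all $l<N$, then $\|\lam^N\|_\infty=\Ot(n^{-1/2})$.}\label{sup}
\end{align}
By (\ref{gold}) with $Q=U$, Lemma \ref{lem:rip} and $D(\lam^0\Phi\|U)\le|\lam^0A|_n^2$, both $I(\lam^0,\Phi)$ and $C$ equal $c+\Ot(n^{-1/2})$. By (\ref{mono}), so do all $I(\lam^l,\Phi)$ and $\log Z_l$. Then (\ref{gold}) and (\ref{low}) give $|\lam^lA|_n^2=\Ot(n^{-1/2})$. For $l<N$, we may expand the logarithm to get
\[
D_i(\lam^l)=d_i-\langle a_i,\lam^lA\rangle+\Ot(n^{-1/2})=c-\sigma^2\lambda_i^l+\Ot(n^{-1/2}).
\]
Hence $\lambda_i^{l+1}\le\lambda_i^l\exp(\alpha-\sigma^2\lambda_i^l)$ with one $\alpha=\Ot(n^{-1/2})$ for all $l<N$. It follows that $\lambda_i^N\le\max(1/m,\alpha e^\alpha/\sigma^2)$, which proves (\ref{sup}).

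Next define $\bar\lam^N\in\Delta$ by $\bar\lam^0=\lam^0$ and $\bar\lambda_i^{N+1}=\bar\lambda_i^N\exp(d_i-\ell(\bar\lambda_i^N))/\bar Z_N$. Put $\Xi(x)=\sum_i(d_ix_i-\int_0^{x_i}\ell)$. Since $\ell'(t)\le1/t$,
\[
\Xi(x')\ge\Xi(x)+\nabla\Xi(x)\cdot(x'-x)-D(x'\|x).
\]
For $x=\bar\lam^N$, the right side is maximized at $x'=\bar\lam^{N+1}$. So $\Xi(\bar\lam^N)$ is nondecreasing. Therefore $\sum_i\bar\lambda_i^N\ell(\bar\lambda_i^N)\le2\sum_i\int_0^{\bar\lambda_i^N}\ell=\Ot(n^{-1/2})$, and Jensen's inequality gives $\log\bar Z_N\ge c-\Ot(n^{-1/2})$. As above, $\|\bar\lam^N\|_\infty=\Ot(n^{-1/2})$. By a union bound, the conclusions of Lemma \ref{lem:r}(b) hold w.o.p.\ for all $\bar\lam^N$ with $N\le N_1$.

Put $w^N=\lam^N-\bar\lam^N$ and
\[
f^N=\sum_{l<N}\big(\log(\bm1+\lam^lA)-\log(\bm1+\bar\lam^lA)\big),\qquad\mathcal H_N=\sum_iw_i^N\log\frac{\lambda_i^N}{\bar\lambda_i^N}.
\]
Up to a term independent of $i$, we have $\log(\lambda_i^N/\bar\lambda_i^N)=-\langle a_i,f^N\rangle+\sum_{l<N}r_i(\bar\lam^l)$. For $N\le N_1$, the last sum is bounded by some $\epsilon_1=\Ot(n^{-0.2})$. Pinsker's inequality gives $\|w^N\|_1^2\le\mathcal H_N$. Hence
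\begin{align}
\langle w^NA,f^N\rangle\le-\mathcal H_N+\epsilon_1\sqrt{\mathcal H_N}.\label{diss}
\end{align}
Also $\|w^N\|^2\le\max(\|\lam^N\|_\infty,\|\bar\lam^N\|_\infty)\mathcal H_N$. So, under the hypothesis of (\ref{sup}),
\begin{align}
|w^NA|_n\lesssim\|w^N\|_\ast=\Ot(n^{-1/4})\sqrt{\mathcal H_N}.\label{wh}
\end{align}

We prove $\|\lam^NA\|_\infty\le n^{-0.1}$ for $N\le N_1$ by induction. Suppose it holds for all $l<N$. Then each component of $f^{l+1}-f^l$ is $1+O(n^{-0.1})$ times that of $w^lA$. By (\ref{diss}) and (\ref{wh}),
\begin{align*}
|f^{l+1}|_n^2-|f^l|_n^2&\le-2\mathcal H_l+2\epsilon_1\sqrt{\mathcal H_l}+\Ot(n^{-0.35})|f^l|_n\sqrt{\mathcal H_l}+\Ot(n^{-1/2})\mathcal H_l\\
&\le2\epsilon_1^2+\Ot(n^{-0.7})|f^l|_n^2.
\end{align*}
Since $N_1\Ot(n^{-0.7})\to0$, we get $|f^N|_n\lesssim\sqrt{N_1}\,\epsilon_1=\Ot(n^{0.075})$. Now (\ref{diss}) and (\ref{wh}) at time $N$ give $\sqrt{\mathcal H_N}=\Ot(n^{-0.175})$. Thus
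\[
\|\lam^NA\|_\infty\le\|\bar\lam^NA\|_\infty+\Ot(\|w^N\|_1)=\Ot(n^{-0.175}),
\]
which closes the induction. By Lemma \ref{lem:r} and (\ref{wh}), $\|r(\lam^N)\|_\infty=\Ot(n^{-0.675})$. Therefore
\begin{align}
\sum_{N\le N_1}\|\varepsilon^N\|_\infty=\Ot(n^{-1/8}).\label{early}
\end{align}

For $N\ge N_1$, (\ref{arim}) gives $G_N\le(\log m)/N_1$, and then (\ref{grow}) gives $\|\bm\mu^N\|_1=\Ot(n^{-1/40})$. So $\|\lam^NA\|_\infty=O(n^{-1/50})$ for every $N$. By (\ref{sup}), the whole sequence is flat w.o.p.

\subsection{Step 2}
Define
\[
\Lambda_N=1+\max_{i:\lambda_i^\ast>0}\log_+\frac{\min(\lambda_i^\ast,1/s)}{\lambda_i^N}.
\]
For a type-I index, $\lambda e^{h_i}/(1+\sigma^2\lambda)$ lies between $\lambda$ and $\lambda_i^\ast$. Hence (\ref{rec}) gives
\begin{align}
\Lambda_{N+1}\le\Lambda_N+|\rho_N|+\|\varepsilon^N\|_\infty.\label{Lrec}
\end{align}
The next lemma rests on an inequality of \L ojasiewicz type.

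\begin{lemma}\label{lem:dec}
W.o.p., the following hold with a constant $\kappa\ge1$.

{\rm(a)} For $0<\eta\le1/s$, we have $H_N\lesssim\Lambda_N\big(\sqrt{M(\eta)G_N}+G_N/\eta\big)$. If $\Lambda_N\le\Lambda\le N/(\kappa s)$, then
\begin{align}
G_{2N}\le\frac{G_N}{16}+\frac{\kappa\Lambda^2}{N^2}M\Big(\frac{\kappa\Lambda}N\Big).\label{dy}
\end{align}

{\rm(b)} Let $B\ge1$ satisfy $(\ref{margin})$. Suppose that $N_0\le Bs$, $H_{N_0}\le B$ and
\begin{align}
\Lambda_N\le B\Big(1+\sum_{N_0\le l<N}\sqrt{G_l/s}\Big),\qquad N\ge N_0.\label{boot}
\end{align}
Then, with $B'$ bounded by a fixed polynomial in $B$,
\[
\sum_{l\ge N_0}\sqrt{G_l/s}\le B',\qquad sG_N\le B'(s/N)^{5/2}\quad(N\ge2Bs).
\]
\end{lemma}
\pf (a) $H_N$ is the sum over $i$ of $p\log(p/x)-p+x$, with $p=\lambda_i^\ast$ and $x=\lambda_i^N$. This term is at most
\[
\big(1+\log_+(p/x)\big)\frac{(x-p)^2}{\max(p,x)}\le\big(\Lambda_N+\log_+(sp)\big)\frac{(x-p)^2}{\max(p,x)}.
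\]
If $|h_i|\le\eta$, the term is $O(\Lambda_N|\mu_i^N|)$. If $h_i>\eta$, then $p\ge\eta/\sigma^2$ and it is $O(\Lambda_N(\mu_i^N)^2/\eta)$. If $h_i<-\eta$, it equals $x\le\delta_ix/\eta$. The Cauchy-Schwarz inequality and (\ref{quad}) give the first assertion. By (\ref{arim}), $G_{2N}\le H_N/N$. Taking $\eta=\kappa\Lambda/N$ with $\kappa$ large and using the arithmetic-geometric mean inequality, we obtain (\ref{dy}).

(b) Below, $B'$ may change from line to line. By (\ref{arim}), $G_l\le B/(l-N_0)$ for $l>N_0$. Also $G_{N_0}\le1$. So (\ref{boot}) gives
\begin{align}
\Lambda_N\le B'(N/s)^\alpha,\qquad N\ge2Bs,\label{al}
\end{align}
with $\alpha=1/2$. Suppose that (\ref{al}) holds with some $\alpha\in[0,1/2]$. Once $N/s$ exceeds a polynomial in $B$, (\ref{dy}) and (\ref{margin}) give
\[
sG_{2N}\le sG_N/16+B'(s/N)^{5(1-\alpha)/2}.
\]
We have $2^{5/2}<16$, and $sG_N\le1$ for $N\ge2Bs$. Iteration and monotonicity thus give $sG_N\le B'(s/N)^{5(1-\alpha)/2}$ for all $N\ge2Bs$. Substituting this in (\ref{boot}) replaces $\alpha$ by $\max(0,(5\alpha-1)/4)$, provided that $\alpha\ne1/5$. The successive values are $1/2$, $3/8$, $7/32$, $3/128$ and $0$. The case $\alpha=0$ gives both assertions.\qed

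\subsection{Step 3}
We have $0\le C-\log Z_N\le G_N=\Ot(n^{-1/2})$. Hence Lemma \ref{lem:r}(a) and (\ref{grow}) give
\[
|\rho_N|+\|\varepsilon^N\|_\infty=\Ot\big(\sqrt{G_N/s}\big).
\]
By (\ref{Lrec}) and (M1), Lemma \ref{lem:dec}(b) applies w.h.p.\ with $N_0=0$ and $B=\Ot(1)$. So
\[
\sum_{N\ge N_1}\|\varepsilon^N\|_\infty=\Ot\big((s/N_1)^{1/4}\big)=\Ot(n^{-1/80}).
\]
Together with (\ref{early}), this gives $\sum_N\|\varepsilon^N\|_\infty=o(1)$.

Finally, put $\Pi_N=\exp\sum_{l<N}(h_i-\rho_l+\varepsilon_i^l)=(1+o(1))W_Ne^{h_iN}$. Then (\ref{rec}) reads $\Pi_{N+1}/\lambda_i^{N+1}=\Pi_N/\lambda_i^N+\sigma^2\Pi_N$. Summing over $N$ gives (\ref{sol}), and Theorem \ref{th:red} is proved.\qed

\section{Convergence speed of $I(\lam^N,\Phi)\to C$}
\subsection{The cutoff at $N=s$}
It remains to understand the common factor $W_N$. We show that it stabilizes on the time scale $s$.

\begin{lemma}\label{lem:W}
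Fix $t>1$. W.h.p., $G_{\lfloor ts\rfloor}\lesssim1/s$ and there is $N_0\le ts$ with $X_{N_0}(0)\gtrsim1/s$. For this $N_0$,
\[
\sup_{l\ge N_0}\Lambda_l=O_P(1),\qquad\sum_{l\ge N_0}|\rho_l|=O_P(1),\qquad\sum_{l\ge N}|\rho_l|=o_P(1)\ \mbox{ if }N\gg s.
\]
\end{lemma}
\pf Fix $1<t_1<t_2<t$. Let $\xi$ be the maximum of $sX_N(0)$ over $N\le t_2s$, attained at $N_0$. We bound $\xi$ from below, so we may assume $\xi\le1$. Since $Y_{N+1}(h)/Y_N(h)=1+\sigma^2X_N(h)$, we have $Y_N(0)\lesssim m$ for $N\le t_2s+1$. Since $Y_N(h)\ge m$, and $Y_N(h)\le e^{hN}Y_N(0)$ for $h>0$, it follows that
\[
X_N(h)\lesssim\frac{\xi e^{hN}}s\quad(N\le t_2s),\qquad\sum_{N\le t_2s}\ell(X_N(h))\lesssim1+sh\quad(h>0).
\]
Fix $R>0$ and average the identity $\sum_i\lambda_i^N=1$ over $t_1s\le N\le t_2s$. Use the first bound when $sh_i\le R$, and the second otherwise. By (\ref{sol}) and (\ref{lln}), we obtain w.h.p.
\[
1\le K_R\,\xi+K(2+R)e^{-R},
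\]
with constants $K_R$ and $K$, the latter independent of $R$. Taking $R$ large gives $\xi\gtrsim1$.

By the monotonicity in $h$, $\lambda_i^{N_0}\gtrsim1/s$ for every type-I index. Hence $\Lambda_{N_0}=O(1)$, and $H_{N_0}\lesssim s\|\lam^\ast\|^2=O(1)$ by (\ref{norm}). Then (\ref{arim}) gives $G_{\lfloor ts\rfloor}\lesssim1/s$.

Take logarithms in (\ref{rec}), multiply by $\lambda_i^\ast$ and sum over $i$. This gives
\begin{align}
|\rho_N|\le H_N-H_{N+1}+\sigma^2\|\lam^\ast\|\|\bm\mu^N\|+\|\varepsilon^N\|_\infty.\label{rho}
\end{align}
Here $\|\lam^\ast\|\|\bm\mu^N\|\lesssim\sqrt{G_N/s}$ by (\ref{quad}) and (\ref{norm}). By (\ref{Lrec}) and Theorem \ref{th:red}, Lemma \ref{lem:dec}(b) now applies with $B=O_P(1)$. This yields the first two displayed bounds. If $N\gg s$, it also gives $\sum_{l\ge N}\sqrt{G_l/s}=o_P(1)$, and Lemma \ref{lem:dec}(a) with $\eta=1/s$ gives $H_N=o_P(1)$. Summing (\ref{rho}) proves the last bound.\qed

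\begin{theorem}\label{th:cut}
Assume {\rm(A1)} and {\rm(A2)}, and let $\lam^0$ be uniform. For fixed $t>0$ and $N=\lfloor ts\rfloor$,
\[
C-I(\lam^N,\Phi)=\big((1-t)_++o_P(1)\big)\frac{z^2}s.
\]
If $t>1$, the left side is $O_P(1/s)$.
\end{theorem}
\pf Let $0<t<t'<1$. Put $g_i=\sqrt n(d_i-c)/\tau$ and $T'=\{i:g_i\ge t'z\}$. By (\ref{hd}), we may replace $h_i$ by $d_i-y^\ast$ in (\ref{sol}) when $N\le s$. Since $Y_N$ is nondecreasing in $h$,
\[
\sum_{i\in T'}\lambda_i^N\le(1+o(1))\frac{\sum_{i\in T'}e^{tzg_i}}{\sum_{i\notin T'}e^{tzg_i}}.
\]
By Lemma \ref{lem:llt}, $\max_ig_i=O(z)$ w.h.p. Taking the expectation under this restriction shows that the numerator is $O_P(me^{t^2z^2/2-(t'-t)^2z^2/2})$. The denominator is at least $e^{t^2z^2}\#\{i:tz\le g_i<t'z\}$, which is $\gtrsim me^{t^2z^2/2}/z$ w.h.p. So the mass of $T'$ tends to $0$. Outside $T'$, we have $\delta_i\ge(1-t'-o(1))z^2/s$. By (\ref{gap}), letting $t'\downarrow t$,
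\[
sG_{\lfloor ts\rfloor}/z^2\ge1-t-o_P(1),\qquad0<t<1.
\]
On the other hand, (\ref{arim}) gives
\[
\sum_{N\ge1}G_N\le H_0\le\log(m\|\lam^\ast\|_\infty)\le(1+o(1))z^2/2.
\]
Since $\int_0^1(1-t)dt=1/2$, the lower bound already exhausts this sum. As $G_N$ is nonincreasing, an excess at any fixed $t>0$ would give an excess on an interval to its left, which is impossible. The last assertion is in Lemma \ref{lem:W}.\qed

\subsection{On the $1/N^3$ convergence}
Define
\[
\omega(v)=\frac{|v|}{e^{|v|}-1},\quad\omega(0)=1,\qquad\psi(v)=\max(-v,0)\,\omega(v)+\frac{\omega(v)^2}2.
\]
Let $\zeta$ denote the Riemann zeta function. The following is our main result.

\begin{theorem}\label{th:main}
Assume {\rm(A1)} and {\rm(A2)}, let $\lam^0$ be uniform, and let $N=N(n)$ be deterministic.

{\rm(a)} If $s\ll N\ll s^2$, then
\begin{align*}
C-I(\lam^N,\Phi)&=(1+o_P(1))\,\frac{\pi^2}3\,\frac{s^2}{N^3},\\
\|\lam^N-\lam^\ast\|^2&=(1+o_P(1))\Big(\frac{2\pi^2}3-4\zeta(3)\Big)\frac{s^2}{\sigma^2N^3}.
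\end{align*}

{\rm(b)} If $N/(\sigma^2s^2)\to t\in(0,\infty)$, then $\sigma^2N^2\big(C-I(\lam^N,\Phi)\big)$ converges in law to $\sum_k\psi(tp_k)$, where $\{p_k\}$ is a Poisson process of intensity $1$ on $\mathbb R$.
\end{theorem}
\pf Let $s\ll N=O(s^2)$. Put $\Psi_l=(\sigma^2l^2)^{-1}\sum_i\psi(lh_i)$. We will prove
\begin{align}
G_N=\Psi_N+o_P(s^2/N^3).\label{key}
\end{align}
Take $N_0\le3s$ from Lemma \ref{lem:W}, and fix $R>0$.

\medskip
{\it The indices with $h_i\le R/N$.} For $N/2\le l\le N$,
\[
\frac1{X_l(h)}=\frac{Y_{N_0}(h)e^{-hl}}{W_l}+\sigma^2\sum_{k=N_0}^{l-1}\frac{W_k}{W_l}e^{-h(l-k)}.
\]
By Lemma \ref{lem:W}, $W_k/W_l$ is uniformly $O_P(1)$ for $k\ge N_0$, and uniformly $1+o_P(1)$ for $k\ge\sqrt{sN}$. For $|h|\le R/N$, the first term is $O_P(s)$, because $Y_{N_0}(0)=W_{N_0}/X_{N_0}(0)$. Hence $\sigma^2X_l(h)=(1+o_P(1))h/(1-e^{-hl})$. Subtracting $\sigma^2\lambda_i^\ast=(1+o(1))(h_i)_+$, we obtain, uniformly in $l$ and $i$,
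\begin{align}
\sigma^2l\,\mu_i^l=\omega(lh_i)+o_P(1),\qquad|h_i|\le R/N.\label{prof}
\end{align}
For $h<0$, keep only the terms with $k\ge l/2$ and use Jensen's inequality. This gives, w.h.p.,
\begin{align}
\lambda_i^l\lesssim N^{-1}e^{-N|h_i|/8},\qquad h_i<0.\label{neg}
\end{align}
By (\ref{quad}), (\ref{prof}) and (M4), letting $R\to\infty$, we get $G_N\ge\Psi_N-o_P(s^2/N^3)$.

\medskip
{\it The order of $G_N$.} Fix $\Lambda\ge3$ and restrict to the event $\sup_{l\ge N_0}\Lambda_l\le\Lambda$. Iterate (\ref{dy}) along the times $\lfloor N/2^k\rfloor$, down to the last one above $\kappa\Lambda s$. At that time the error is $O(1/s)$. Thus
\[
G_N\lesssim\frac1{N^2}\sum_k4^{-k}M\Big(\frac{\kappa\Lambda}{\lfloor N/2^k\rfloor}\Big)+\frac{s^3}{N^4}.
\]
By (M1), the right side has expectation $O(s^2/N^3)$. Since $\Lambda$ is arbitrary, $G_N=O_P(s^2/N^3)$. The same holds for $G_{\lfloor N/2\rfloor}$.

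\medskip
{\it The indices in $\mathcal B=\{i:h_i>R/N\}$.} Fix $0<\epsilon<1/2$. Put $N'=\lceil(1-\epsilon)N\rceil$ and $\nu_i^l=\log(\lambda_i^{l+1}/\lambda_i^l)$, which is $o(1)$ by (\ref{rec}). By (\ref{mono}),
\[
\tfrac13\sum_i\lambda_i^l(\nu_i^l)^2\le D(\lam^l\|\lam^{l+1})\le G_l-G_{l+1}.
\]
Also $\sum_{l\ge N'}(|\rho_l|+\|\varepsilon^l\|_\infty)=o_P(1)$. So there is a time $l\in[N',N)$ at which both
\begin{align}
\sum_i\lambda_i^l(\nu_i^l)^2\lesssim\frac{G_{N'}}{\epsilon N}\qquad\mbox{and}\qquad|\rho_l|+\|\varepsilon^l\|_\infty=o_P(1/N).\label{good}
\end{align}
We work at this time and omit the superscript $l$. By (\ref{rec}),
\begin{align}
\nu_i=-\delta_i-(1+o(1))\sigma^2\mu_i+o_P(1/N).\label{nu}
\end{align}
On the other hand, $\sum\mu_i=0$ and $\nu_i=D_i(\lam)-\log Z_l$. Hence, by (\ref{rip}) and (\ref{grow}),
\[
\sum_i\mu_i\nu_i=-\sum_i\delta_i\lambda_i-D(\lam\Phi\|Q^\ast)-D(Q^\ast\|\lam\Phi)=-\sum_i\delta_i\lambda_i-\sigma^2\|\bm\mu\|^2+o(G_l).
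\]
We subtract the terms with $i\notin\mathcal B$ by means of (\ref{nu}). By (\ref{prof}), (\ref{neg}) and (M4), we have $\sum_{i\notin\mathcal B}|\mu_i|=O_P(s^2/N^2)$. Therefore
\[
\sigma^2\sum_{i\in\mathcal B}\mu_i^2=-\sum_{i\in\mathcal B}\mu_i\nu_i+o_P(s^2/N^3).
\]
For $i\in\mathcal B$ and large $n$, we have $\lambda_i\ge e^{-\Lambda_l}R/(\sigma^2N)$. So (\ref{good}) gives $\sum_{\mathcal B}\nu_i^2\le O_P(1)G_{N'}/(\epsilon R)$. Since $\|\bm\mu\|^2\lesssim G_{N'}$, the Cauchy-Schwarz inequality gives
\begin{align}
\sum_{i\in\mathcal B}\mu_i^2\le\Big(\frac{O_P(1)}{\sqrt{\epsilon R}}+o_P(1)\Big)\frac{s^2}{N^3},\label{bulk}
\end{align}
where the factor $O_P(1)$ depends on neither $\epsilon$ nor $R$.

Now use $G_N\le G_l$, and evaluate $G_l$ by (\ref{quad}), (\ref{prof}), (\ref{neg}) and (\ref{bulk}). Differentiating $l^{-2}\psi(lh)$ in $l$ shows that $|\Psi_l-\Psi_N|\lesssim\epsilon N^{-2}\sum_ie^{-N|h_i|/10}$. Thus
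\[
G_N\le\Psi_N+\frac{O(1)}{N^2}\sum_{N|h_i|>R}e^{-N|h_i|/10}+\Big(O_P(1)\Big(\epsilon+\frac1{\sqrt{\epsilon R}}\Big)+o_P(1)\Big)\frac{s^2}{N^3}.
\]
Let $n\to\infty$, then $R\to\infty$, and then $\epsilon\to0$. By (M4), we obtain (\ref{key}).

\medskip
{\it Evaluation of $\Psi_N$.} Part (b) follows from (\ref{key}), (M3) and (M4). In case (a), (M2) and (M4) give, in probability,
\[
\frac{N^3\Psi_N}{s^2}\to\int_{\mathbb R}\psi(v)dv=\int_0^\infty\frac{v^2e^v}{(e^v-1)^2}dv=\sum_{k\ge1}\frac2{k^2}=\frac{\pi^2}3.
\]
In the same way, (\ref{prof}) and (\ref{neg}) give
\[
\frac{N^3}{s^2}\sum_i\delta_i\lambda_i^N\to\int_0^\infty\frac{v^2}{e^v-1}dv=2\zeta(3).
\]
The formula for $\|\bm\mu^N\|^2$ now follows from (\ref{quad}).\qed

\begin{remark}\rm
At time $N$, about $s^2/N$ indices have a margin of order $1/N$, and the algorithm cannot yet distinguish them from type-II indices. Each contributes an error of order $N^{-2}$, as a type-II index does in \cite{nak}. This explains the exponent $3$.
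\end{remark}

\begin{remark}\rm
Since $G_N$ is monotone and $N/s$ may tend to infinity arbitrarily slowly in Theorem \ref{th:main}(a), the order $1/s$ for $t>1$ in Theorem \ref{th:cut} is exact. Monotonicity also gives the first time $N(\epsilon)$ at which $G_N\le\epsilon$:
\[
N(\epsilon)=(1+o_P(1))\times\begin{cases}s,&s^{-1}\ll\epsilon\ll s^{-1}\log n,\\(\pi^2s^2/3\epsilon)^{1/3},&s^{-4}\ll\epsilon\ll s^{-1}.\end{cases}
\]
\end{remark}

\subsection{Evaluation for the uniform measure}
\begin{example}\rm
Let $V$ be exponential with mean $1$. Then $\Phi$ is uniformly distributed on the set of stochastic matrices.

We check (A1). Let $L=\|(t_1,t_2)\|$ be large. Restricting the integral for $\chi(t_1,t_2)$ to $1/L\le v\le\log L$ costs $O(1/L)$. If $|t_2|\ge\sqrt L$, the phase $t_1v+t_2v\log v$ has second derivative at least $\sqrt L/\log L$ in modulus. Otherwise its first derivative is monotone and at least $L/2$ in modulus. Van der Corput's lemma gives $|\chi|=O(L^{-1/5})$, so (A1) holds. The same argument covers $V$ uniform on $[0,2]$.

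For the exponential law, derivatives of the gamma function give $\sigma^2=1$, $c=1-\gamma_{\rm E}$ and $\tau^2=\pi^2/3-3$, where $\gamma_{\rm E}$ is Euler's constant. For $m=n$ we have $z^2\sim\log n$ and $s^2\sim3n\log n/(\pi^2-9)$. This gives the statements (i)--(iv) of the Introduction.
\end{example}

\section{Conclusion}
In this paper, we analyzed the Arimoto-Blahut algorithm, started from the uniform distribution, on random channels satisfying (A1) and (A2). We reduced it to a solvable recurrence formula, uniformly in time. The error has a cutoff at $N=s$, follows the law $\pi^2s^2/(3N^3)$ for $s\ll N\ll s^2$, and is described by a Poisson process when $N$ is of order $s^2$. The last scale is also that of $1/(1-\theta_{\max})$. So the mechanism of slow convergence found in \cite{nak} for special matrices governs these typical large channels, although they have no type-II index.

For $N=ts$ with fixed $t>1$, we obtained the order of the error but not its constant. For $N\gg s^2$, we obtained the law of $\theta_{\max}$ but no asymptotic formula for the error. Other initial distributions and the case $\gamma\le1/2$ were not treated.

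\appendix
\section{Proofs of Lemmas \ref{lem:rip} and \ref{lem:r}}\label{ap:rip}
{\bf Proof of Lemma \ref{lem:rip}:} All moments of $V$ are finite, so there is $L=n^{o(1)}$ such that all $V_{ij}\le L$ w.o.p. Truncation at $L$ changes each moment by less than any power of $n$. Hoeffding's inequality for the sums of $V_{ij}$, $V_{ij}\log V_{ij}$ and $(V_{ij}-1)(V_{kj}-1)$ over $j$ gives the first three assertions.

Put $k=\lceil\sqrt n\rceil$. For a unit vector $w$, the variables $\sum_iw_i(V_{ij}-\E V_{ij})$ are independent in $j$ and subgaussian with parameter $O(L)$. By Bernstein's inequality, the mean of their squares deviates from its expectation by more than $t\le1$ with probability at most $2\exp(-c_1nt^2/L^4)$, where $c_1>0$ is a constant. Take a union bound over the supports of size $2k$, and over $1/4$-nets of their unit spheres. There are at most $(9m)^{2k}$ points in all. So, w.o.p., every $2k\times2k$ principal block of the Gram matrix of the centered rows is within $\Ot(n^{-1/4})$ of $\sigma^2I$ in operator norm.

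Normalizing the rows changes the diagonal entries of this Gram matrix by $\Ot(n^{-1/2})$ and the others by $\Ot(n^{-1})$. Hence the same bound holds for $(\langle a_i,a_{i'}\rangle)$. Finally, split any $w$ into blocks $w^{(1)},w^{(2)},\ldots$ of $k$ components, in decreasing order of modulus. Then $\sum_b\|w^{(b)}\|\le\|w\|+k^{-1/2}\|w\|_1\le\|w\|_\ast$. Applying the bound to each pair of blocks gives (\ref{rip}).\qed

\noindent{\bf Proof of Lemma \ref{lem:r}:} (a) Put $w=x-x'$. The $j$th component of $\log(\bm1+xA)-\log(\bm1+x'A)-wA$ is $O\big((|(xA)_j|+|(x'A)_j|)\,|(wA)_j|\big)$. By the Cauchy-Schwarz inequality, the mean of its modulus is $\Ot(n^{-1/4})\|w\|_\ast$. For the linear terms, $\langle\bm1,wA\rangle=0$. Further, both $\langle a_i,wA\rangle$ and $\ell(x_i)-\ell(x_i')$ equal $\sigma^2w_i+\Ot(n^{-1/2})\|w\|_1$. Since $u(x)=-\langle\bm1,\log(\bm1+xA)\rangle$, the assertion follows.

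(b) Condition on the unordered entries of every row. This fixes $x$, and the rows become independent uniform permutations of vectors with sum $0$. Hoeffding's inequality in each column gives $\|xA\|_\infty=\Ot(\|x\|)=\Ot(n^{-1/4})$.

Put $b=\log(\bm1+xA-x_ia_i)$. This vector is independent of the permutation of row $i$, and $\|b\|_\infty=\Ot(n^{-1/4})$. As a function of that permutation, $\langle a_i,b\rangle$ has mean $0$, and a transposition changes it by $\Ot(n^{-5/4})$. Azuma's inequality, applied by revealing the permutation one entry at a time, gives $\langle a_i,b\rangle=\Ot(n^{-3/4})$ w.o.p. Finally,
\[
\langle a_i,\log(\bm1+xA)-b\rangle=x_i\big(\sigma^2+\Ot(n^{-1/4})\big)=\ell(x_i)+\Ot(n^{-3/4}).
\]
This proves (b).\qed

\section{Proof of Lemma \ref{lem:llt}}\label{ap:llt}
Since $\langle a_1,\bm1\rangle=0$, we may assume $\sum b_j=0$. The vectors $(V_{1j},V_{1j}\log V_{1j}-b_jV_{1j})$ are independent and have uniformly bounded moments. Their characteristic functions are $\chi(t_1-b_jt_2,t_2)$. Write their sum as $(n,nc)+\sqrt n\,\xi$. Then $\xi$ is centered, with covariance $\Sigma_n=\Sigma+O(n^{-1/50})$, where $\Sigma$ is the covariance of $(V,V\log V)$. By (A1), $\Sigma$ is regular, and $|\chi|$ is bounded away from $1$ outside each neighborhood of $0$.

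We estimate the characteristic function of $\xi$ in three regions, with a small constant $c_1>0$. For $\|t\|\le n^{1/10}$, Taylor's formula for the logarithms of the factors shows that it equals
\[
e^{-t\Sigma_n{}^tt/2}\big(1+n^{-1/2}q(t)\big)+O(n^{-K-1}),
\]
where the polynomial $q$ has degree and coefficients bounded in terms of $K$. For $n^{1/10}\le\|t\|\le c_1\sqrt n$, its modulus is at most $e^{-c_1\|t\|^2}$. The integral of its modulus over $\|t\|>c_1\sqrt n$ is exponentially small. To see this, apply H\"older's inequality to $\lceil p\rceil$ factors and bound the others away from $1$.

By Fourier inversion, $\xi$ has the density $\varphi_{\Sigma_n}(\xi)(1+n^{-1/2}\tilde q(\xi))+O(n^{-K})$. Here $\varphi_{\Sigma_n}$ is the Gaussian density and $\tilde q$ is a polynomial of the same kind. For small $\epsilon=\epsilon(K)>0$, this is $(1+o(1))\varphi_\Sigma(\xi)+O(n^{-K})$ on the ball $\|\xi\|\le n^\epsilon$. On this ball,
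\[
\tau g=\sqrt n\Big(\frac{c+\xi_2/\sqrt n}{1+\xi_1/\sqrt n}-\log\Big(1+\frac{\xi_1}{\sqrt n}\Big)-c\Big)=\xi_2-(c+1)\xi_1+O(n^{2\epsilon-1/2}),
\]
and $\tau g$ is affine in $\xi_2$ with slope $1+o(1)$. On the image of the ball, the density of $(\xi_1,g)$ is therefore $1+o(1)$ times a fixed Gaussian density, plus $O(n^{-K})$. The second marginal of that Gaussian density is $\varphi$.

The moments of $\xi$ are bounded, so both laws give mass $O(n^{-K})$ to the complement of this image. Its area is $O(n)$ and $K$ is arbitrary, so integration over $\{g\in\mathcal J\}$ proves the first formula. The substitution $g=z+v/z$, with $m\varphi(z)/z=\sigma^2s$, gives (\ref{int}).\qed

\end{document}
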